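\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lr}{\leftrightarrow}
\begin{document}

\title{\textbf{Attaining the converse bounds for noisy Gaussian and Pauli channels with a side resource}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper shows that the relative entropy of entanglement bounds for several basic noisy channels are attained, exactly or to arbitrary accuracy, by local operations and classical communication when the channel is used alongside a suitable side resource. The side resource is consumed and is charged at its own converse bound. For every thermal-loss, thermal amplifier, and additive-noise channel that is not entanglement breaking, and every $\delta>0$, we construct a side state such that the two-way quantum and private capacities of the pair, with no energy constraint, are within $\delta$ of the sum of the two converse bounds. For qubit Pauli and qudit depolarizing channels that are not entanglement breaking, we give an explicit dephasing channel with which the bound on private communication is attained exactly, including its second-order term. Consequently, these bounds cannot be lowered by any converse for the same task that is subadditive and at least as good as the relative entropy of entanglement on the side resource. The capacities without a side resource remain open.
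\end{abstract}

\section{Introduction}

A basic question in quantum key distribution is how much secret key a given channel can produce when the sender Alice and the receiver Bob may use arbitrary local operations and classical communication (LOCC). The answer is called the two-way private capacity $P_\lr$. The corresponding rate for entanglement is the two-way quantum capacity $Q_\lr\le P_\lr$. These quantities are the benchmarks that a quantum repeater has to beat.

Most of what is known about them comes from converse bounds. The theory of private states \cite{HHHO09} made entanglement measures available for this purpose, first the squashed entanglement of a channel \cite{TGW14} and then its relative entropy of entanglement \cite{PLOB17}. Wilde, Tomamichel, and Berta \cite{WTB17} derived the latter bound from a privacy test, showed that it is a strong converse rate, and gave second-order refinements. The bound is tight for dephasing, erasure, pure-loss, and quantum-limited amplifier channels.

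For the standard models of a noisy link, its tightness has been open for a decade. For a thermal-loss channel of transmissivity $\eta$ and thermal photon number $N\le\eta/(1-\eta)$, the bound is
\begin{equation}\label{eq:B}
B_\eta(N)\equiv-\log(1-\eta)-N\log\eta-g(N),
\end{equation}
where $g(N)\equiv(N+1)\log(N+1)-N\log N$. The reverse coherent information \cite{PGBL09} achieves everything except the term $-N\log\eta$, and later protocols \cite{MLG25,BP26c} recover only part of that term. For a qubit Pauli channel with total error probability $p<1/2$, the bound is $1-h(p)$, with $h$ the binary entropy. Known protocols for the depolarizing channel \cite{BDSW96,VV05,HDD06} fall short of it.

Barber and Pirandola recently studied operations that preserve positivity of the partial transpose (PPT). These attain \eqref{eq:B} and its amplifier and additive-noise analogues \cite{BP26a}. They do not attain $1-h(p)$ for the depolarizing channel, so that $Q_\lr<1-h(p)$ there \cite{BP26b}. However, separated parties cannot in general perform PPT operations, and such operations give no meaningful model of privacy.

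Here we keep LOCC and instead supply one copy of a bipartite state $\tau$ with each channel use. The converse bound $B(\cN)$ of a channel $\cN$ then becomes
\begin{equation}\label{eq:sum}
P_\lr(\cN\otimes\tau)\le B(\cN)+E_R(\tau),
\end{equation}
with $E_R$ the relative entropy of entanglement, and we ask whether \eqref{eq:sum} can be saturated. The question resembles the potential capacities of \cite{WY16}, but it is more demanding. The side resource is charged at $E_R(\tau)$, so nothing is gained by unlocking entanglement hidden in $\tau$.

\paragraph{Summary of results.}
Theorem~\ref{thm:gauss} saturates \eqref{eq:sum} to within any $\delta>0$ for the thermal-loss, amplifier, and additive-noise channels, at every noise level below the entanglement-breaking threshold and with no energy constraint. The protocol produces entanglement, and hence also key.

Theorem~\ref{thm:pauli} saturates \eqref{eq:sum} exactly for qubit Pauli and qudit depolarizing channels below that threshold. Here the protocol produces key only. The side resource is a dephasing channel, which acts on six qubits in the qubit case, and the protocol also meets the second-order converse of \cite{WTB17}. For qubits, Proposition~\ref{prop:ordinary} shows that many ordinary qubit dephasing channels give the same first-order rate in the limit. None of these results determines a capacity without the side resource.

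Both protocols sort the noisy pairs into two classes, one for which the converse is known to be tight and one that is separable. The side resource lets Alice and Bob do the sorting at a cost equal to the information that it reveals.

Several ingredients come from earlier work. The change of $E_R$ upon revealing a classical label is studied in \cite{LPSW99,EFPPW00}, and partial extraction of error information in \cite{VV05,HDD06}. The Pauli protocol adapts the one-time truth tables of secure computation \cite{IKMOP13}, and it uses a shield to neutralize phase errors, as in \cite{HHHO09,RS07}. The Gaussian protocol merges part of Bob's system before measuring, as is also done in \cite{BP26c}. It uses the central limit argument of \cite{WGC06}, and its repeated weak measurements are in the spirit of stochastic localization \cite{Eldan13}.

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:converse} gives the converse bounds. Sections~\ref{sec:pauli} and~\ref{sec:gauss} treat Pauli and Gaussian channels and can be read independently. Section~\ref{sec:concl} draws some consequences and lists open questions.

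\section{Preliminaries}\label{sec:prelim}

\subsection{Entanglement measures and capacities}

Logarithms are to base two, and $H$ denotes Shannon or von Neumann entropy. We write $E_R(\tau)\equiv\inf_\sigma D(\tau\Vert\sigma)$, with the infimum over separable states, and $E_D$ for the entanglement distillable by LOCC. A \emph{side state} is a bipartite state of finitely many qudits and bosonic modes with finite mean photon number. The resource $\cN\otimes\tau$ is one use of $\cN$ together with one copy of $\tau$. The eavesdropper Eve holds all purifying systems and the public transcript.

As in \cite{WTB17}, a key has error $\varepsilon$ if it has (squared) fidelity at least $1-\varepsilon$ with a uniform shared key that is in a product state with Eve. The best rate for $n$ uses is $\hat P^\lr(n,\varepsilon)$. The best rate with no communication between the channel uses is $\hat P^{\mathrm{cppp}}(n,\varepsilon)$. The strong converse capacity is $P^\dag_\lr\ge P_\lr$.

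\subsection{Coding tools}

\textbf{State merging} \cite{HOW07}. Let $\psi_{ACR}$ be pure, with Alice holding $A$ and Bob holding $C$, and suppose that $H(C|A)<0$. On many copies, LOCC can move $C$ to Alice, preserving $\psi$, and produce $-H(C|A)$ ebits per copy with vanishing error. In particular, $E_D\ge H(A)-H(AB)$, and likewise with the parties exchanged. The proof uses only the typical projectors of the three marginals. It therefore applies to bosonic systems of finite entropy, for which these projectors have finite rank.

\textbf{Phase hashing} \cite{BDSW96}. For a prime $M$, a pair of qudits has \emph{label} $y\in\mathbb Z_M$ if its state is
\begin{equation}
|\phi_y\rangle\equiv M^{-1/2}\sum_{x\in\mathbb Z_M}e^{2\pi ixy/M}|x\rangle|x\rangle .
\end{equation}
Local permutations of the basis apply any invertible linear map to the labels of several pairs. Measuring both halves of a pair in the Fourier basis reveals its label and nothing else. If the labels are i.i.d., Alice and Bob can thus learn all of them and keep $\log M-H(y)$ ebits per pair. Any system classically correlated with a label is left in its conditional state.

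\textbf{Privacy amplification} \cite{Renner05}. Let $\sum_x|x\rangle\langle x|\otimes\rho_E^x$ be a state with $\rho_E^x\le\Sigma$ for all $x$, where $\Tr\Sigma\le2^{-\ell-\gamma}$. Then a public two-universal hash of $x$ to $\ell$ bits is within $2^{-\gamma/2}$ in trace norm of a uniform string independent of Eve.

\subsection{Gaussian channels}

Let $\theta(N)$ be the thermal state of mean photon number $N$. We identify number-diagonal states with their photon-number distributions. In the notation of \cite[Section~8]{WTB17}, the thermal-loss, amplifier, and additive-noise channels are $\mathcal L_{\eta,N}$, $\mathcal A_{G,N}$, and $\mathcal W_\xi$. Their converse bounds are
\begin{equation}\label{eq:gaussbounds}
B(\mathcal L_{\eta,N})=B(\mathcal A_{1/\eta,N})=B_\eta(N),\qquad B(\mathcal W_\xi)=\frac{\xi-1}{\ln2}-\log\xi .
\end{equation}
We always assume that
\begin{equation}\label{eq:range}
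0<\eta<1,\qquad 0\le N<\bar N\equiv\frac{\eta}{1-\eta},\qquad 0<\xi<1 .
\end{equation}
For $N\ge\bar N$ or $\xi\ge1$ the channels are entanglement breaking. Note that $B_\eta(\bar N)=0$.

\section{Converse bounds with a side resource}\label{sec:converse}

Consider a finite-dimensional channel that can be simulated by teleportation over a state $\omega$, and a separable state $\sigma$ whose support contains that of $\omega$. By \cite[Sections~4.3 and~6.1]{WTB17},
\begin{equation}\label{eq:second}
\hat P^\lr(n,\varepsilon)\le D(\omega\Vert\sigma)+\sqrt{V(\omega\Vert\sigma)/n}\;\Phi^{-1}(\varepsilon)+O\!\left(\frac{\log n}{n}\right),
\end{equation}
where $V$ is the relative entropy variance and $\Phi^{-1}$ is the standard normal quantile function. This covers the products of channels in Section~\ref{sec:pauli}. For Gaussian channels we need the following small extension of \cite{WTB17}.

\begin{proposition}\label{prop:converse}
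For each channel $\cN$ in \eqref{eq:gaussbounds} and each side state $\tau$, we have $P^\dag_\lr(\cN\otimes\tau)\le B(\cN)+E_R(\tau)$. Also $E_D(\tau)\le E_R(\tau)$.
\end{proposition}

\begin{proof}
Fix $R>E_R(\tau)$ and a separable $\sigma'$ with $D(\tau\Vert\sigma')<R$. Both $H(\tau)$ and $-\Tr\{\tau\log\sigma'\}$ are finite. Apply to $\tau^{\otimes n}$ its typical projector, and then the spectral projector of $\sigma'^{\otimes n}$ that is typical for $\tau$. For large $n$, the normalized result satisfies $\tau_n\le2^{nR}\sigma'^{\otimes n}$, and $\Vert\tau_n-\tau^{\otimes n}\Vert_1\to0$.

Take a protocol with $K$ key values and error $\varepsilon<\varepsilon'<1$. Teleportation simulation and the privacy test \cite[Sections~4.2 and~8]{WTB17} give a test $\Lambda$ with two properties. It accepts every separable state with probability at most $1/K$. It accepts $\omega^{\otimes n}\otimes\tau^{\otimes n}$ with probability at least $1-\varepsilon'$, where $\omega$ is the channel output for a sufficiently squeezed input.

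The test $\Lambda'\equiv\Tr_2\{\Lambda(I\otimes\tau_n)\}$ then accepts $\omega^{\otimes n}$ with probability at least $1-\varepsilon'-o(1)$, and it accepts separable states with probability at most $2^{nR}/K$. The hypothesis-testing estimates of \cite[Section~8]{WTB17} now give $\log K-nR\le nB(\cN)+O(\sqrt n)$. The same argument without the channel gives the second claim.
\end{proof}

\section{Second-order characterizations for Pauli channels}\label{sec:pauli}

\subsection{An explicit dephasing side channel}

For $z=(z_1,z_2)\in\mathbb Z_d^2$, let $W_z\equiv X^{z_1}Z^{z_2}$ be the Weyl operator and $|\Phi_z\rangle\equiv(I\otimes W_z)|\Phi_0\rangle$ the corresponding Bell state. For $t\in\mathbb Z_d^2$ we have
\begin{equation}\label{eq:kick}
(\overline{W}_t\otimes W_t)|\Phi_z\rangle=\chi_z(t)|\Phi_z\rangle,\qquad\chi_z(t)\equiv e^{2\pi i(t_2z_1-t_1z_2)/d}.
\end{equation}
Let $\cN$ apply $W_z$ with probability $P(z)$, where $P(0)=1-p$ and $0<p<1-1/d$. Define
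\begin{equation}\label{eq:sigma}
\sigma\equiv\sum_z\sigma(z)\Phi_z\equiv\frac1d\,\Phi_0+\frac{d-1}{dp}\sum_{z\ne0}P(z)\Phi_z,\qquad\beta\equiv\frac{p}{(d-1)(1-p)}\in(0,1).
\end{equation}
The state $\sigma$ is separable when $d=2$, because it is Bell diagonal with no weight above $1/2$ \cite{BDSW96}. Up to a Pauli correction by Bob, this covers every noisy qubit Pauli channel that is not entanglement breaking. It is also separable for the depolarizing channel in any dimension, because it is then isotropic with fidelity $1/d$ \cite{HH99}.

The side channel $\cZ$ acts on a \emph{mask} of two qudits, with basis $\{|t\rangle\}$, and a \emph{table} of $d^2$ qubits indexed by $\mathbb Z_d^2$. It draws a uniform $r\in\mathbb Z_d^2$ and an independent bit $s$ with $\Pr\{s=0\}=\beta$. It applies $\sum_t\chi_r(t)|t\rangle\langle t|$ to the mask and $Z^s$ to table qubit number $r$. This is a covariant generalized dephasing channel. By \cite[Section~5]{WTB17}, its private capacity, with or without two-way assistance, equals its relative entropy of entanglement $d^2-h(\beta)$.

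\begin{theorem}\label{thm:pauli}
Let $\cN$ and $\cZ$ be as above, and suppose that $\sigma$ in \eqref{eq:sigma} is separable. For every $\varepsilon\in(0,1)$, both $\hat P^{\mathrm{cppp}}_{\cN\otimes\cZ}(n,\varepsilon)$ and $\hat P^{\lr}_{\cN\otimes\cZ}(n,\varepsilon)$ equal
\begin{equation}
C+\sqrt{V/n}\;\Phi^{-1}(\varepsilon)+O\!\left(\frac{\log n}{n}\right),
\end{equation}
where
\begin{align}
C&=\big[\log d-h(p)-p\log(d-1)\big]+\big[d^2-h(\beta)\big],\\
V&=p(1-p)\log^2\beta+\beta(1-\beta)\log^2\frac{1-\beta}{\beta}.
\end{align}
In particular, $P_\lr(\cN\otimes\cZ)=P_\lr^\dag(\cN\otimes\cZ)=C$.
\end{theorem}

\begin{proof}
We write $P(\cdot)$ for the distribution of any of the variables below. The channel $\cN\otimes\cZ$ is simulated by teleportation over its Choi state. Compare that state with the product of $\sigma$ and the completely dephased Choi state of $\cZ$. The two commute, and their log-likelihood ratio is
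\begin{equation}
J\equiv\log\frac{P(z)}{\sigma(z)}+d^2+\log P(s).
\end{equation}
It has mean $C$ and variance $V>0$, so \eqref{eq:second} gives the converse.

For achievability, set $u\equiv s$ if $z=0$, and $u\equiv0$ otherwise. Then $\Pr\{u=0\}=dp/(d-1)$. Checking the three cases $(z,s)=(0,1)$, $(z,s)=(0,0)$, and $z\neq0$ gives
\begin{equation}\label{eq:identity}
J=d^2+u\log d+\log P(u)+\mathbf 1\{z\ne0\}\log P(s).
\end{equation}
Alice sends halves of maximally entangled states through all $n$ uses. The global state is $\sum_e\sqrt{P(e)}\,|\Psi_e\rangle|e\rangle_E$, where $e=(z^n,r^n,s^n)$ and $\Psi_e$ is the corresponding product of Bell states. We call the pairs that passed through $\cN$ the data pairs. Fix a key length $\ell$ and put $\gamma=2\log n$.

\emph{Step 1.} In each use, Alice applies $\overline W_t$ and Bob applies $W_t$ to the data pair, each controlled on their own half of the mask. By \eqref{eq:kick}, the data pair is unchanged and the mask now carries the phase $\chi_v$, with $v=r+z$. They measure the mask in the Fourier basis and learn $v$. Table pair number $v$ has label $u$, because $v=r$ exactly when $z=0$.

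\emph{Step 2.} They learn $u^n$ from these $n$ selected table pairs. For $\hat u\in\{0,1\}^n$, let
\begin{equation}
k(\hat u)\equiv\min\{n,\lceil\gamma-\log P(\hat u)\rceil\}.
\end{equation}
They apply an invertible binary matrix $L$ to the labels and measure the pairs one at a time. They stop as soon as, for some $\hat u$, the first $k(\hat u)$ bits of $L\hat u$ have been confirmed, and they take $\hat u$ as their estimate. For uniformly random $L$, a given $\hat u\ne u^n$ matches on these bits with probability at most $2^{-\gamma}P(\hat u)$. We can therefore fix $L$ so that, except with probability $2^{-\gamma}$, no wrong string matches. In that case they learn $u^n$ after measuring $k=k(u^n)$ pairs.

\emph{Step 3.} They measure in the computational basis all remaining table pairs and the data pairs with $u_i=1$. The outcome lies in a set $\cX$ of size $d^{\sum_iu_i}\,2^{nd^2-k}$, and they hash it to $\ell$ bits. The data pairs with $u_i=0$ stay in their laboratories as a shield.

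To analyze the protocol, let $\cG$ be the set of errors $e$ for which no wrong string matches in Step~2 and $\sum_iJ_i\ge\ell+2\gamma+1$. Restrict the initial superposition to $\cG$ and normalize. The result has fidelity $P(\cG)$ with the true initial state.

Run the protocol on the restricted state, and fix a transcript of Steps 1 and 2. It determines $v^n$, $u^n$, and $k$. Since $u_i=1$ implies $z_i=0$, the remaining state has the form
\begin{equation}
\sum_{e}\sqrt{\pi(e)}\;|e\rangle_E\otimes\bigotimes_{i:u_i=0}|\Phi_{z_i}\rangle\otimes\frac1{\sqrt{|\cX|}}\sum_{x\in\cX}\pm|x\rangle|x\rangle .
\end{equation}
Here $\pi$ is a distribution on the errors in $\cG$ that are compatible with the transcript, and the signs depend on $e$ and $x$. The two raw keys therefore agree.

Group these errors into classes $\mathcal C$ according to $z^n$. Different classes have orthogonal shield states. Eve's operator $\rho^x_E$ is thus block diagonal, with block $\mathcal C$ of trace $\pi(\mathcal C)/|\cX|$, and so
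\begin{equation}
\rho_E^x\le\Sigma\equiv\frac1{|\cX|}\sum_{\mathcal C}\pi(\mathcal C)\sum_{e\in\mathcal C}|e\rangle\langle e|,\qquad\Tr\Sigma\le\frac{\max_{\mathcal C}|\mathcal C|}{|\cX|}.
\end{equation}
Within a class, $r^n=v^n-z^n$ is fixed, and $s_i=u_i$ wherever $z_i=0$. Its members differ only in the bits $s_i$ with $z_i\ne0$. By \eqref{eq:identity} and $2^k\le2^{\gamma+1}/P(u^n)$, each member satisfies
\begin{equation}
\prod_{i:z_i\ne0}P(s_i)\ge\frac{2^{\ell+\gamma}}{|\cX|}.
\end{equation}
These products sum to at most one over the class. Hence $|\mathcal C|\le2^{-\ell-\gamma}|\cX|$ and $\Tr\Sigma\le2^{-\ell-\gamma}$.

By privacy amplification, the restricted state yields a key with error at most $2^{-\gamma/2}$. The triangle inequality for the sine distance shows that the true error is at most
\begin{equation}
\left(\sqrt{1-P(\cG)}+2^{-\gamma/4}\right)^2\le\Pr\Big\{\sum_iJ_i<\ell+4\log n+1\Big\}+O(n^{-1/2}).
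\end{equation}
By the Berry--Esseen theorem, this is at most $\varepsilon$ for some $\ell=nC+\sqrt{nV}\,\Phi^{-1}(\varepsilon)-O(\log n)$.
\end{proof}

\subsection{Qubit dephasing as the side channel}

The channel $\cZ$ has correlated errors and depends on $p$. In the limit of many side channels, neither feature is needed. Let $\cZ^q$ be the qubit channel that applies $Z$ with probability $q$. The following is proved in Appendix~\ref{app:ordinary}.

\begin{proposition}\label{prop:ordinary}
Let $\cN$ be a qubit Pauli channel with total error probability $p\in(0,1/2)$, and let $q\in(0,1/2)$. Then
\begin{equation}
\lim_{m\to\infty}\Big[P_\lr\big(\cN\otimes(\cZ^q)^{\otimes m}\big)-m\,\big(1-h(q)\big)\Big]=1-h(p).
\end{equation}
\end{proposition}

\section{Quantum Gaussian channels}\label{sec:gauss}

\begin{theorem}\label{thm:gauss}
Let $\cN$ be $\mathcal L_{\eta,N}$, $\mathcal A_{1/\eta,N}$, or $\mathcal W_\xi$, with parameters as in \eqref{eq:range} and no energy constraint. For every $\delta>0$ there is a side state $\tau$ such that $E_R(\tau)\le E_D(\tau)+\delta$ and
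\begin{equation}
B(\cN)+E_R(\tau)-\delta\le Q_\lr(\cN\otimes\tau)\le P_\lr^\dag(\cN\otimes\tau)\le B(\cN)+E_R(\tau).
\end{equation}
\end{theorem}

The idea is that $B_\eta(N)+g(N)$ is affine in $N$, and the bound is tight at $N=0$ and $N=\bar N$. A weak measurement of the thermal photon number moves $N$ slightly up or down. If such measurements cost only the information that they reveal, then $N$ can be made to diffuse to the two endpoints with no loss.

The difficulty is that the thermal photons occupy a nonlocal mode. Local phase rotations sense only the difference between its photon number and that of a second, very hot mode. Our side state replaces the hot mode by a new one whose photon number is already stored in a phase label, where it cancels.

\subsection{Assisted distillation of squeezed states}

We assign to each side state the price $c(\tau)\equiv2E_R(\tau)-E_D(\tau)\ge E_R(\tau)$, and we define
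\begin{equation}
E_*(\rho)\equiv\sup_\tau\big[E_D(\rho\otimes\tau)-c(\tau)\big]\ge E_D(\rho).
\end{equation}
Suppose that LOCC converts $\rho\otimes\tau$, asymptotically and per copy, into $R\ge0$ ebits and $p(y)$ copies of $\rho_y$, for finitely many $y$. Then
\begin{equation}\label{eq:chain}
E_*(\rho)\ge R-c(\tau)+\sum_yp(y)E_*(\rho_y).
\end{equation}
To see this, choose a side state $\tau_y$ for each $\rho_y$, and supply it with probability $p(y)$ along with a classical flag for both parties. This costs at most $p(y)c(\tau_y)$. The price of a tensor product is at most the sum of the prices, because $E_R$ is subadditive and $E_D$ is superadditive.

Let $\pi$ be a number-diagonal state with finite mean. We write $\rho(\eta,T,\pi)$ for the state of Alice's mode $\hat a$ and Bob's mode $\hat b$ given by
\begin{equation}\label{eq:normal}
\hat a=\frac{\hat f+\sqrt\eta\,\hat e^\dag}{\sqrt{1-\eta}},\qquad\hat b=\frac{\hat e+\sqrt\eta\,\hat f^\dag}{\sqrt{1-\eta}},
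\end{equation}
where the modes $(\hat f,\hat e)$ are in the state $\theta(T)\otimes\pi$. Note that
\begin{equation}\label{eq:difference}
\hat b^\dag\hat b-\hat a^\dag\hat a=\hat e^\dag\hat e-\hat f^\dag\hat f .
\end{equation}

\begin{lemma}\label{lem:clt}
If $\pi$ has mean $N$, then there are number-diagonal states $\pi'$ of mean $N$, arbitrarily close to $\theta(N)$ in trace norm, such that $E_*(\rho(\eta,T,\pi))\ge E_*(\rho(\eta,T,\pi'))$.
\end{lemma}

\begin{proof}
Let $L$ be a power of two. On $L$ copies, both parties apply the interferometer given by the normalized $L\times L$ Hadamard matrix. The same matrix then acts on the modes $\hat f$ and on the modes $\hat e$. Each output pair has marginal $\rho(\eta,T,\pi_L)$, where $\pi_L$ is the state of $L^{-1/2}\sum_i\pm\hat e_i$. By phase invariance, $\pi_L$ is number diagonal, does not depend on the signs, and has mean $N$. Its diagonal entries converge to those of $\theta(N)$ by the quantum central limit theorem \cite{CH71}, so it converges in trace norm.

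Now take many independent blocks, and distill each of the $L$ output positions separately, with its own side states. Each position yields ebits with fidelity tending to one. By the union bound, so do all positions together.
\end{proof}

\subsection{Measuring the thermal photon number}

Let $M$ be a prime and $\nu$ a random element of $\mathbb Z_M$ with full support. For $k\sim\pi$ independent of $\nu$, set $y\equiv k+\nu\bmod M$. Write $p_\pi(y)$ for the distribution of $y$, $\pi^y$ for that of $k$ given $y$, and $I_\pi\equiv H(y)-H(\nu)$ for the mutual information between $k$ and $y$.

\begin{lemma}\label{lem:measure}
Fix $M$, $\nu$, $\eta\in(0,1)$, $N\ge0$, and $T'>0$, and let $\kappa<1$ be sufficiently close to one. Suppose that $\eta_i\to\eta$, $T_i\to\infty$, and the mean of $\pi_i$ tends to $N$. Then, as $i\to\infty$,
\begin{equation}
E_*(\rho(\eta_i,T_i,\pi_i))\ge\sum_yp_{\pi_i}(y)\,E_*(\rho(\kappa\eta_i,T',\pi_i^y))-I_{\pi_i}-\Delta-o(1),
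\end{equation}
where
\begin{equation}
\Delta\equiv g\!\left(\frac{T'+\kappa\eta(N+1)}{1-\kappa\eta}\right)-g(T')+\log(1-\eta)-(2T'+1)\log\kappa .
\end{equation}
Moreover, $\lim_{T'\to\infty}\lim_{\kappa\to1}\Delta=0$.
\end{lemma}

\begin{proof}
We suppress the index $i$ and put $\lambda\equiv\kappa\eta$. The side state $\tau$ consists of a pair of qudits of dimension $M$ and the two modes
\begin{equation}\label{eq:side}
\hat a'=\frac{\hat e'+\sqrt\kappa\,\hat f'^\dag}{\sqrt{1-\kappa}},\qquad\hat b'=\frac{\hat f'+\sqrt\kappa\,\hat e'^\dag}{\sqrt{1-\kappa}} .
\end{equation}
The mode $\hat f'$ is in the state $\theta(T)$. The mode $\hat e'$ is in the number state $|j\rangle$, and the qudit pair has label $j+\nu$. We average over independent $j\sim\theta(T')$ and $\nu$. Appendix~\ref{app:entropy} shows that
\begin{equation}\label{eq:price}
c(\tau)\le-\log(1-\kappa)-g(T')+\log M-H(\nu)-2T'\log\kappa+o(1).
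\end{equation}

\emph{Step 1.} With local beamsplitters, Alice and Bob form the modes
\begin{align}
\hat a_1&=\frac{\sqrt{1-\kappa}\,\hat a+\sqrt{\kappa(1-\eta)}\,\hat a'}{\sqrt{1-\lambda}},&
\hat a_2&=\frac{\sqrt{\kappa(1-\eta)}\,\hat a-\sqrt{1-\kappa}\,\hat a'}{\sqrt{1-\lambda}},\\
\hat b_1&=\frac{\sqrt{\eta(1-\kappa)}\,\hat b+\sqrt{1-\eta}\,\hat b'}{\sqrt{1-\lambda}},&
\hat b_2&=\frac{\sqrt{1-\eta}\,\hat b-\sqrt{\eta(1-\kappa)}\,\hat b'}{\sqrt{1-\lambda}}.
\end{align}
Let $\hat m\equiv\hat f-\hat f'^\dag$, which commutes with its adjoint. Substituting \eqref{eq:normal} and \eqref{eq:side} gives
\begin{equation}\label{eq:modes}
\hat a_1-\hat b_1^\dag=\sqrt{\tfrac{(1-\eta)(1-\kappa)}{1-\lambda}}\;\hat m,\qquad
\hat a_2=\tilde a+\sqrt{\tfrac{\kappa}{1-\lambda}}\;\hat m,\qquad
\hat b_2=\tilde b+\sqrt{\tfrac{\eta}{1-\lambda}}\;\hat m^\dag,
\end{equation}
where
\begin{equation}\label{eq:tilde}
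\tilde a\equiv\frac{-\hat e'+\sqrt\lambda\,\hat e^\dag}{\sqrt{1-\lambda}},\qquad\tilde b\equiv\frac{\hat e-\sqrt\lambda\,\hat e'^\dag}{\sqrt{1-\lambda}} .
\end{equation}

\emph{Step 2.} On many copies, Bob merges $\hat b_1$ to Alice, who uses her two modes as side information. All other systems belong to the reference. By Appendix~\ref{app:entropy}, the number of ebits produced per copy is
\begin{equation}\label{eq:merge}
-H(b_1|aa')\ge\log\frac{\kappa}{(1-\eta)(1-\kappa)}-g\!\left(\frac{T'+\lambda(N+1)}{1-\lambda}\right)-o(1).
\end{equation}
This is positive for $\kappa$ close to one and $i$ large, so no initial entanglement is needed.

\emph{Step 3.} Alice measures $\hat m$ by homodyne detection on $\hat a_1$ and $\hat b_1$, and she announces the result.\footnote{At each blocklength the result can be discretized with arbitrarily small error.} The parties displace $\hat a_2$ and $\hat b_2$ so as to cancel the terms in $\hat m$ in \eqref{eq:modes}. They now hold $\tilde a$ and $\tilde b$. These have the form \eqref{eq:normal}, with $\lambda$ in place of $\eta$ and $-\hat e'$ in place of $\hat f$.

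\emph{Step 4.} Controlled on the value $x$ of their own qudit, Alice applies $\exp(-2\pi ix\,\tilde a^\dag\tilde a/M)$ and Bob applies $\exp(2\pi ix\,\tilde b^\dag\tilde b/M)$. Consider the term of the mixture in which $\hat e$ has $k$ photons and $\hat e'$ has $j$ photons. By \eqref{eq:difference}, the modes are unchanged and the label becomes
\begin{equation}
(j+\nu)+(k-j)=k+\nu=y .
\end{equation}
Phase hashing reveals $y$ and yields $\log M-H(y)$ ebits per copy. Since $j$ is independent of $(k,\nu)$, the modes are left in the state $\rho(\lambda,T',\pi^y)$.

Adding the two yields, subtracting \eqref{eq:price}, and applying \eqref{eq:chain} proves the inequality. The limit of $\Delta$ follows from $g(x)=\log(ex)+o(1)$ as $x\to\infty$.
\end{proof}

The conditional distributions $\pi^y$ are not thermal, and making them thermal with Lemma~\ref{lem:clt} increases their entropy. For a weak measurement, this increase is negligible compared with the variance of the conditional mean.

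\begin{lemma}\label{lem:weak}
Let $\pi=\theta(N)$ with $N>0$. Put $t\equiv2\pi/M$, and let $\nu$ have probabilities proportional to $\exp(\cos t\nu)$. Let $N_y$ be the mean of $\pi^y$, so that $\mathbb E N_y=N$. As $M\to\infty$,
\begin{equation}
\max_y|N_y-N|\to0,\qquad\mathbb E(N_y-N)^2=\Omega(t^2),\qquad I_\pi=g(N)-\mathbb E\,g(N_y)+o(t^2).
\end{equation}
\end{lemma}

\begin{proof}
We have $\pi^y(k)\propto\pi(k)\exp(\cos(ty-tk))$. Taylor's theorem gives
\begin{equation}
N_y-N=tN(N+1)\sin(ty)+O(t^2),
\end{equation}
uniformly in $y$. Since $p_\pi(y)\ge e^{-2}/M$, the first two claims follow.

Write $\cos(ty-tk)=\cos(ty)+tk\sin(ty)+R_y(k)$, where $|R_y(k)|\le t^2k^2/2$. For small $t$, the distribution $\vartheta^y(k)\propto\pi(k)e^{tk\sin(ty)}$ is thermal. Among thermal states, $\theta(N_y)$ minimizes the relative entropy from $\pi^y$. Hence
\begin{align}
0\le g(N_y)-H(\pi^y)&=D(\pi^y\Vert\theta(N_y))\le D(\pi^y\Vert\vartheta^y)+D(\vartheta^y\Vert\pi^y)\\
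&=(\log e)\sum_k\big(\pi^y(k)-\vartheta^y(k)\big)R_y(k)\le t^2\sum_kk^2\,|\pi^y(k)-\vartheta^y(k)| .
\end{align}
Both distributions tend to $\pi$ uniformly in $y$, with a common exponential tail. The last sum therefore tends to zero. The third claim now follows from $I_\pi=g(N)-\mathbb E H(\pi^y)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gauss}}

Fix $\eta$. For $N\in[0,\bar N]$, define
\begin{equation}
w(N)\equiv\liminf E_*(\rho(\eta',T,\pi))\in[0,\infty],
\end{equation}
where jointly $\eta'\to\eta$, $T\to\infty$, and the mean of $\pi$ tends to $N$. By construction, $w$ is lower semicontinuous. We first show that $w\ge B_\eta$.

\emph{Endpoints.} We have $w(\bar N)\ge0=B_\eta(\bar N)$. By \eqref{eq:lower} in Appendix~\ref{app:entropy},
\begin{equation}
E_D(\rho(\eta',T,\pi))\ge H(a)-H(ab)\ge\log\frac{eT}{1-\eta'}-g(T)-H(\pi).
\end{equation}
Since $H(\pi)\to0$ when the mean of $\pi$ tends to zero, this gives $w(0)\ge-\log(1-\eta)=B_\eta(0)$.

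\emph{Interior.} Let $0<N<\bar N$. Take $\nu$ as in Lemma~\ref{lem:weak}, with the prime $M$ so large that every $N_y$ lies in $(0,\bar N)$. Choose a sequence $(\eta_i,T_i,\pi_i)$ that attains $w(N)$. By Lemma~\ref{lem:clt}, we may assume that $\pi_i\to\theta(N)$ in trace norm. The means also converge, so Scheff\'e's lemma gives $\sum_kk\,|\pi_i(k)-\theta(N)(k)|\to0$. Thus $p_{\pi_i}$, $I_{\pi_i}$, and the means of the $\pi_i^y$ converge to their values for $\theta(N)$.

Apply Lemma~\ref{lem:measure}, and let $i\to\infty$, then $\kappa\to1$, and then $T'\to\infty$. This gives $w(N)\ge\mathbb E\,w(N_y)-I_{\theta(N)}$. By Lemma~\ref{lem:weak},
\begin{equation}\label{eq:super}
w(N)+g(N)\ge\mathbb E\big[w(N_y)+g(N_y)\big]-o(t^2).
\end{equation}

For $\alpha>0$, let $\psi(N)\equiv w(N)-B_\eta(N)+\alpha N(\bar N-N)$. This function is lower semicontinuous, and it is nonnegative at both endpoints. If it took a negative value, it would have a finite minimum at an interior point $N$. Since $B_\eta+g$ is affine and $\mathbb EN_y=N$, inequality \eqref{eq:super} would give
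\begin{equation}
\psi(N)\ge\mathbb E\,\psi(N_y)+\alpha\,\mathbb E(N_y-N)^2-o(t^2)\ge\psi(N)+\Omega(t^2)-o(t^2).
\end{equation}
This is false for large $M$. So $\psi\ge0$, and letting $\alpha\to0$ shows that $w\ge B_\eta$.

\emph{From states to channels.} Let Alice send half of a two-mode squeezed vacuum of mean photon number $E$ through $\mathcal L_{\eta,N}$. The output has mean photon numbers $n_a=E$ and $n_b=\eta E+(1-\eta)N$, and $\langle\hat a\hat b\rangle^2=\eta E(E+1)$. It equals $\rho(\eta_E,T_E,\theta(N_E))$, where by \eqref{eq:normal}
\begin{equation}
\frac{\sqrt{\eta_E}}{1+\eta_E}=\frac{\langle\hat a\hat b\rangle}{n_a+n_b+1},\qquad T_E-N_E=n_a-n_b,\qquad(T_E+1)N_E=(n_a+1)n_b-\langle\hat a\hat b\rangle^2 .
\end{equation}
Hence $(\eta_E,T_E,N_E)\to(\eta,\infty,N)$ as $E\to\infty$.

For $\mathcal A_{G,N}$ with $G=1/\eta$, the output has $n_b=GE+(G-1)(N+1)$ and $\langle\hat a\hat b\rangle^2=GE(E+1)$. The same formulas and limits hold with the parties exchanged, and $E_*$ is symmetric under this exchange.

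In both cases, $w(N)\ge B_\eta(N)$ provides an energy $E$ and a side state $\tau$ with
\begin{equation}\label{eq:final}
Q_\lr(\cN\otimes\tau)\ge B(\cN)+c(\tau)-\delta .
\end{equation}
For $\mathcal W_\xi$, Bob attenuates his output by $\eta$, which produces $\mathcal L_{\eta,N}$ with $N=\xi\bar N$. Since $B_\eta(\xi\bar N)\to B(\mathcal W_\xi)$ as $\eta\to1$, we again obtain \eqref{eq:final}.

Finally, $c(\tau)\ge E_R(\tau)$ turns \eqref{eq:final} into the lower bound of the theorem, and Proposition~\ref{prop:converse} gives the upper bound. Comparing \eqref{eq:final} with that upper bound shows that $E_R(\tau)-E_D(\tau)=c(\tau)-E_R(\tau)\le\delta$. \qed

\section{Conclusion}\label{sec:concl}

We have shown that LOCC can extract the whole relative entropy bound from noisy phase-insensitive Gaussian channels, to arbitrary accuracy, and from qubit Pauli and depolarizing channels, exactly. In each case the channel is accompanied by a side resource that pays its full converse cost. An immediate consequence concerns the search for better converse bounds.

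\begin{corollary}
Let $\cN$ be as in Theorem~\ref{thm:gauss}. If a number $F$ satisfies $Q_\lr(\cN\otimes\tau)\le F+E_R(\tau)$ for all side states $\tau$, then $F\ge B(\cN)$.

Let $\cN$ be as in Theorem~\ref{thm:pauli}. If $P_\lr(\cN\otimes\cZ)\le F+P_\lr(\cZ)$ for all covariant dephasing channels $\cZ$, then $F\ge\log d-h(p)-p\log(d-1)$.
\end{corollary}

For the Gaussian channels, then, either the bound is the two-way quantum capacity, or that capacity is strictly superadditive with the side states of Theorem~\ref{thm:gauss}. For the qubit depolarizing channel with $0<p<1/2$, Proposition~\ref{prop:ordinary} and \cite{BP26b} give a similar alternative. Either $P_\lr>Q_\lr$, or $P_\lr$ is strictly superadditive with sufficiently many qubit dephasing channels.

We do not know which alternatives hold. It is also open whether Theorem~\ref{thm:gauss} holds with $\delta=0$ or under an energy constraint, and whether Theorem~\ref{thm:pauli} has a counterpart for entanglement.

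\appendix

\section{Entropy estimates for the Gaussian protocol}\label{app:entropy}

We use two standard bounds. Suppose first that a one-mode state is obtained from a state $\varrho$ by a random displacement $\alpha$ of density $P(\alpha)=e^{-|\alpha|^2/S}/(\pi S)$. Then its entropy satisfies
\begin{equation}\label{eq:lower}
H\ge-\int d^2\alpha\,P\log(\pi P)=\log(eS).
\end{equation}
Indeed, its eigenvalues are $\int d^2\alpha\,P(\alpha)q_l(\alpha)$, where $q_l(\alpha)$ is the expectation of the displaced $\varrho$ in the $l$th eigenvector. We have $\sum_lq_l=1$ and $\int d^2\alpha\,q_l/\pi=1$, so Jensen's inequality gives \eqref{eq:lower}. Since $\theta(T)$ is a randomly displaced vacuum with $S=T$, we obtain
\begin{equation}\label{eq:marginals}
H(a)\ge\log\frac{eT}{1-\eta},\qquad H(a')\ge\log\frac{e\kappa T}{1-\kappa},\qquad H(b')\ge\log\frac{eT}{1-\kappa}.
\end{equation}
Second, a two-mode state with covariance matrix $\Gamma$, normalized so that the vacuum has $\Gamma=I/2$, has entropy at most $\log(e^2\sqrt{\det\Gamma})$. This follows because Gaussian states maximize entropy at fixed covariance and $g(x-\tfrac12)\le\log(ex)$.

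\paragraph{Proof of \eqref{eq:price}.}
Put $C_0\equiv-\log(1-\kappa)-g(T')+\log M-H(\nu)$. The side state has entropy $g(T)+g(T')+H(\nu)$, and Bob's part of it has entropy $H(b')+\log M$. By state merging and \eqref{eq:marginals}, $E_D(\tau)\ge C_0-o(1)$.

Next, suppose that $\hat f'$ and $\hat e'$ in \eqref{eq:side} are thermal with means $T$ and $S$. A direct calculation gives
\begin{equation}
n_{a'}n_{b'}-\langle\hat a'\hat b'\rangle^2=\frac{TS-\kappa(T+1)(S+1)}{1-\kappa}.
\end{equation}
When this is nonnegative, the state is a Gaussian mixture of products of coherent states, and so it is separable. For large $T$ we may choose $S/(S+1)=\kappa_T\equiv\kappa(1+1/T)<1$. Let $\sigma'$ be the product of this state and a qudit pair with uniformly random label, which is also separable. It commutes with $\tau$, and
\begin{equation}
E_R(\tau)\le D(\tau\Vert\sigma')=-\log(1-\kappa_T)-T'\log\kappa_T-g(T')+\log M-H(\nu)=C_0-T'\log\kappa+o(1).
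\end{equation}
The two estimates give \eqref{eq:price}.

\paragraph{Proof of \eqref{eq:merge}.}
Put $\zeta\equiv\sqrt{\eta/(1-\lambda)}$, so that $\hat b_2=\tilde b+\zeta\hat m^\dag$. Define
\begin{equation}
\hat l\equiv\tfrac12(\hat f+\hat f'^\dag),\qquad\hat l'\equiv\hat l+\zeta\,\tilde b^\dag+\tfrac12\zeta^2\hat m .
\end{equation}
We have $[\hat m,\hat l^\dag]=1$ and $[\hat m,\hat l]=[\hat l,\hat l^\dag]=0$. The same relations hold with $\hat l'$ in place of $\hat l$. In addition, $\hat l'$ and $\hat m$ commute with $\tilde a$, $\hat b_2$, and their adjoints. Therefore
\begin{equation}
\tilde a,\qquad\hat f_1\equiv\hat l'+\tfrac12\hat m,\qquad\hat f_2\equiv(\hat l'-\tfrac12\hat m)^\dag
\end{equation}
are three canonical modes that commute with the mode $\hat b_2$. They describe the same system as $\hat a,\hat a',\hat b_1$.

The quadratures of $(\hat f_1,\hat f_2)$ arise from those of $(\hat f,\hat f')$ by a shear of determinant one, followed by the addition of independent terms in $\tilde b$ of bounded variance. Their covariance matrix thus has $\sqrt{\det\Gamma}=T^2(1+o(1))$. By \eqref{eq:tilde}, the mean photon number of $\tilde a$ tends to $(T'+\lambda(N+1))/(1-\lambda)$. Subadditivity gives
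\begin{equation}
H(aa'b_1)\le g\!\left(\frac{T'+\lambda(N+1)}{1-\lambda}\right)+2\log(eT)+o(1).
\end{equation}
Subtracting this from $H(aa')=H(a)+H(a')$ and using \eqref{eq:marginals} proves \eqref{eq:merge}.

\section{Proof of Proposition~\ref{prop:ordinary}}\label{app:ordinary}

The upper bound follows from \eqref{eq:second}. For the lower bound, let $\mu_0$ be the distribution on $\mathbb Z_2^6$ of the phase errors of the channel $\cZ$ in Theorem~\ref{thm:pauli}.

\paragraph{An imperfect side resource.}
Suppose that the side resource consists of $6+m'$ qubit pairs whose labels have an arbitrary joint distribution $\mu$. Use the first six as mask and table. Step~1 of Theorem~\ref{thm:pauli} reveals $v$. Let $u$ be the label of table pair $v$. Phase hashing, with $v$ as side information, reveals $u$ and leaves $1-H(u|v)$ ebits per use.

Now measure the other $3+m'$ pairs, and also the data pair if $u=1$. Call the outcomes $X$ and $X'$. By \cite{DW05}, they yield key at the rate
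\begin{equation}
H(X|v,u)-I(X;E|v,u)-H(X|X',v,u).
\end{equation}
The first term is $3+m'+\Pr\{u=1\}$. The last is at most $\Pr\{u=1\}H(z|v,u=1)$. Eve's entropy given $(v,u)$ is at most $H(z)+H(\mu)-H(v,u)$. When $u=0$, her state given $X$ is block diagonal in $z$, with weights $P(z|v,u)$. Hence
\begin{equation}
I(X;E|v,u)\le H(z)+H(\mu)-H(v,u)-\Pr\{u=0\}H(z|v,u=0).
\end{equation}
The total key rate therefore exceeds the hashing rate $6+m'-H(\mu)$ of the side resource by at least
\begin{equation}\label{eq:gain}
H(v)-2-H(z)+\Pr\{u=1\}\big[1-H(z|v,u=1)\big]+\Pr\{u=0\}H(z|v,u=0).
\end{equation}
This depends only on the distribution of the first six labels, and it does so continuously. At $\mu_0$, the variable $v$ is uniform and independent of $(z,u)$, and $z$ has distribution $\sigma(z)$ given $u=0$. So \eqref{eq:gain} then equals $1-2p-H(z)+2pH(\sigma)=1-h(p)$.

\paragraph{Approximating $\mu_0$.}
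Choose a list $y_1,\dots,y_K\in\mathbb Z_2^6$ that affinely spans $\mathbb Z_2^6$ and whose empirical distribution is close to $\mu_0$. Take a block of $K$ groups of $L$ pairs that have passed through $\cZ^q$, with labels $e_{jl}$. Let $Ae$ list the bits $e_{jl}+e_{j1}$ for $l>1$, together with $\sum_je_{j1}$. Let $A'e\equiv\sum_je_{j1}y_j$. The map $(A,A')$ is onto, so a local change of basis makes the labels $(Ae,A'e,A''e)$ for some linear $A''$.

Across many blocks, apply phase hashing to the pairs that carry $Ae$. By the chain rule, the ebits obtained and the average conditional hashing rate of the remaining pairs add up to $KL(1-h(q))$ per block.

Call a block \emph{good} if the labels are constant in each group and $\sum_je_{j1}=1$. This is determined by $Ae$ and has positive probability. In a good block, an odd number of groups are in error, and each such group has relative weight $(q/(1-q))^L$. As $L\to\infty$, exactly one group is in error with probability tending to one, and that group is uniformly distributed. So the conditional distribution of $A'e$ can be made arbitrarily close to $\mu_0$.

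For all sufficiently large $m$, there is asymptotically at least one good block per use of $\cN$. Use one as the side resource for each use, and distill all other blocks by phase hashing. The total rate is at least $m(1-h(q))$ plus \eqref{eq:gain}, and the latter is arbitrarily close to $1-h(p)$. \qed

\end{document}
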